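# Optimal peristaltic pumping without reflux or trapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies two-dimensional peristaltic pumps whose inextensible walls have arbitrary smooth shape. We prove that a pump of mean width $h$ and wave speed $c$, working against a pressure rise $P$ per wavelength, carries some fluid backwards unless it consumes power at least $chP$. In Stokes flow the converse holds above a fixed power level. For every volume and every flow rate $0<Q<ch$ there is $W_0$ such that every $P\ge0$ and every power $W\ge\max(W_0,chP)$ are realized with neither reflux nor trapping. Hence, for large $P$, the least power of a pump without reflux is attained and equals $chP$ exactly, and no flow rate below $ch$ forces trapping. The walls constructed are finely corrugated and need not be graphs. By contrast, pumps of nearly least power at $P=0$ must trap fluid when $Q$ is close to $ch$.

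## 1. Introduction

The flow rate of a peristaltic pump does not say where the fluid particles go. Some may drift against the wave, which is called *reflux*. Others may be carried along with it, which is called *trapping*. Shapiro, Jaffrin and Weinberg described both effects for long waves [13], and they have been central to the subject since [6]. Reflux has been proposed as a route for bacteria from the bladder to the kidney, while trapping isolates part of the fluid from the rest.

The known thresholds for these effects come from long-wave or small-amplitude expansions, or from computations on particular shapes [4, 7, 9, 12, 13, 14]. In long-wave theory with $P\ge0$, for instance, every waveform traps fluid once the mean fluid speed exceeds two thirds of the wave speed. General shapes were optimized numerically by Walker and Shelley [16] and by Bonnet, Liu and Veerapaneni [3]. The latter corrected the wall speed required by inextensibility, and observed that their optimal shapes trap fluid at high flow rates. We are not aware of a result deciding which of these effects can be removed by design, or at what cost in power.

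Our goal is to answer this question in the planar model of [3], with a pressure load added. Let $\phi$ be the ratio of mean fluid speed to wave speed, and $\eta$ the mechanical efficiency. We show that $\eta>\phi>0$ forces reflux, for every shape and even with inertia. In Stokes flow, every pair with $0<\phi<1$ and $0\le\eta\le\phi$ is realized, at any prescribed volume, with neither reflux nor trapping. For sufficiently large loads this gives the exact minimum of the power under a no-reflux constraint. We also prove that, without load, minimizing the power forces trapping when $\phi$ is close to one.

Reflux is detected on streamlines next to the wall, as in [13]. The construction uses Taylor's expansion for a waving sheet [15], boundary-layer correctors of the kind used for rough walls [1, 5], and a Saint-Venant estimate as in [8]. Corrugation on successively finer scales is familiar from Nash's work [10].

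Section 2 formulates the problem and states the results. Section 3 proves the reflux criterion, and Section 4 constructs the pumps. Section 5 bounds the cost of avoiding trapping, and Section 6 concludes. Three lemmas are proved in the appendix.

## 2. Problem formulation

### 2.1. Wall motion

A *channel* is the region between two disjoint smooth simple curves $\Gamma^-$ (lower) and $\Gamma^+$ (upper), each invariant under translation by $L\boldsymbol e_1$. Let $\Omega$ be its quotient by this translation, $V=|\Omega|$, and $h=V/L$. The wall lengths per period are $\ell^\pm$.

The shape travels with velocity $c\boldsymbol e_1$, and we work in the frame of the wave. As in [3], the walls are inextensible and each material point covers one period in the time $L/c$. Thus

$$
\boldsymbol u=U^\pm\boldsymbol\tau\quad\text{on }\Gamma^\pm,\qquad U^\pm=c\ell^\pm/L, \tag{2.1}
$$

where the unit tangent $\boldsymbol\tau$ orients each wall from right to left.

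### 2.2. Forward problem

A *pump* is a channel together with the periodic velocity field satisfying (2.1) and

$$
\mu\Delta\boldsymbol u=\nabla p,\qquad \operatorname{div}\boldsymbol u=0,\qquad p(\boldsymbol x+L\boldsymbol e_1)=p(\boldsymbol x)+P. \tag{2.2}
$$

With $\boldsymbol D$ the strain rate, its flow rate, dissipation and mean power are

$$
Q=\frac1L\int_\Omega(u_1+c),\qquad J=2\mu\int_\Omega|\boldsymbol D[\boldsymbol u]|^2,\qquad W=J+QP .
$$

We set $\phi=Q/(ch)$ and $\eta=QP/W$.

Write $\boldsymbol u=(-\partial_2\psi,\partial_1\psi)$, and let $\boldsymbol n$ be the outward normal. Then

$$
\Delta^2\psi=0,\qquad (\psi,\partial_n\psi)=(0,-U^-)\ \text{on }\Gamma^-,\qquad (\psi,\partial_n\psi)=(q,U^+)\ \text{on }\Gamma^+. \tag{2.3}
$$

Since $\int_\Omega u_1=-qL$, the flux is $q=ch-Q$. Conversely, (2.3) has a unique smooth periodic solution for each $q$. It defines a pump, with $P=\mu\int\Delta\boldsymbol u\cdot d\boldsymbol x$ along any path spanning one period from left to right.

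### 2.3. Reflux and trapping

A pump has *reflux* if some fluid particle has negative long-time mean velocity along $\boldsymbol e_1$ in the laboratory frame. It has *trapping* if some particle stays in a bounded region of the plane in the wave frame.

A critical point of $\psi$ is a trapped particle. If there is none, then $q>0$, $0\le\psi\le q$, and each level set is a single curve winding once around $\Omega$. So a pump is free of trapping exactly when $\nabla\psi$ never vanishes, and in that case $\phi<1$. The streamline $\psi=t$ is then covered in the *transit time*

$$
T(t)=\int_{\psi=t}\frac{ds}{|\nabla\psi|},
$$

and its particles have mean laboratory velocity $c-L/T(t)$.

In every pump, the streamlines close to the walls are of this kind. For small $t\ge0$, let $T_-(t)$ be the transit time of $\psi=t$ near $\Gamma^-$, and $T_+(t)$ that of $\psi=q-t$ near $\Gamma^+$. By (2.1), $T_\pm(0)=L/c$.

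### 2.4. Optimization problem and main results

Fix $\mu,c,L$. We consider the problem

$$
\text{minimize } W \text{ among pumps without reflux and with given } V,Q,P. \tag{2.4}
$$

**Theorem 1.** *Every pump satisfies*

$$
W-chP=\mu\sum_\pm (U^\pm)^4\,T_\pm'(0). \tag{2.5}
$$

*If $W<chP$, a layer of fluid along one of the walls moves against the wave. The same holds for smooth Navier–Stokes flows that are steady and periodic in the wave frame.*

**Theorem 2.** *For every $V>0$ and $0<Q<ch$ there is $W_0>0$ with the following property. Whenever*

$$
P\ge0,\qquad W\ge\max(W_0,\,chP),
$$

*some pump has exactly these values of $V,Q,P,W$ and has neither reflux nor trapping. Each of its interior particles has mean laboratory velocity strictly between $0$ and $c$.*

**Corollary 3.** *Fix $V>0$.*

*(a) For $0<Q<ch$ and $P\ge W_0/(ch)$, problem (2.4) has a minimizer without trapping, and the minimum is $chP$.*

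*(b) Among pumps with $Q>0$, $P\ge0$ and neither reflux nor trapping, the pairs $(\phi,\eta)$ that occur are exactly those with $0<\phi<1$ and $0\le\eta\le\phi$.*

*Proof.* The bounds follow from Theorem 1 and Section 2.3. For attainment, apply Theorem 2 with $W=chP$ in (a), and with $W=W_0$, $P=\eta W_0/Q$ in (b). ∎

The last result concerns the problem of [3], which is to minimize $J$ for given $V,Q$ and $P=0$.

**Theorem 4.** *There are $C>0$ and $\phi_0<1$, depending only on $V/L^2$, such that for $\phi_0<\phi<1$:*

*(a) every pump without trapping has $J\ge C^{-1}\mu c^2(1-\phi)^{-1}$;*

*(b) some sinusoidal pump with $P=0$ and the same $V,\phi$ has $J\le C\mu c^2(1-\phi)^{-1/2}$.*

*Thus, at $P=0$, every pump within a fixed factor of the least power has trapping once $\phi$ is close enough to one.*

## 3. Transit times near the walls

*Proof of Theorem 1.* Let $\boldsymbol f$ be the wall traction. Multiply the momentum equation by $\boldsymbol u$ and integrate over $\Omega$. Since $p-Px_1/L$ is periodic and $\boldsymbol u$ is tangent to the walls,

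$$
\int_\Omega\boldsymbol u\cdot\nabla p=\frac PL\int_\Omega u_1=-qP .
$$

An inertial term contributes a multiple of $\int_\Omega\operatorname{div}(|\boldsymbol u|^2\boldsymbol u)=0$. Therefore

$$
\int_{\Gamma^+\cup\Gamma^-}\boldsymbol f\cdot\boldsymbol u\,ds=J-qP=W-chP. \tag{3.1}
$$

Near $\Gamma^-$, set $\boldsymbol\nu=\nabla\psi/|\nabla\psi|$ and $\boldsymbol\tau=\boldsymbol u/|\boldsymbol u|$. The time $T_-(t)$ is the flux of $\nabla\psi/|\nabla\psi|^2$ through the streamline. The divergence theorem and the coarea formula give

$$
T_-'(t)=\int_{\psi=t}\operatorname{div}\Big(\frac{\nabla\psi}{|\nabla\psi|^2}\Big)\frac{ds}{|\nabla\psi|}
=\int_{\psi=t}\frac{D^2\psi(\boldsymbol\tau,\boldsymbol\tau)-D^2\psi(\boldsymbol\nu,\boldsymbol\nu)}{|\nabla\psi|^3}\,ds .
$$

On $\Gamma^-$ we have $\boldsymbol n=-\boldsymbol\nu$, so the numerator equals $\boldsymbol f\cdot\boldsymbol\tau/\mu$. The speed $|\nabla\psi|=U^-$ is constant there. Hence

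$$
\int_{\Gamma^-}\boldsymbol f\cdot\boldsymbol u\,ds=\mu(U^-)^4T_-'(0).
$$

Reflection in the $x_1$-axis gives the same formula for $\Gamma^+$, and (3.1) becomes (2.5).

If $W<chP$, one of the derivatives $T_\pm'(0)$ is negative. Near that wall $T_\pm(t)<L/c$, so the mean laboratory velocity is negative. ∎

*Remark 1.* For $P=0$, the objective function of [3] is thus a weighted sum of the wall slopes of the transit time. In the long-wave approximation with width $h(1+a\cos(2\pi x_1/L))$, the condition $W<chP$ reduces to $\phi<a^2$, the reflux limit of [13].

## 4. Construction of the pumps

The pumps combine three kinds of section. A corrugated section slows the fluid relative to the wall without creating stagnation points. Narrow straight sections hold the pressure and lower $T'(0)$, while barely changing $T$ away from the walls. A section of uniform flow adjusts $\phi$.

### 4.1. Cells

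In this section $\mu=1$, and both walls have unit speed and the same length $\ell$. The wave period $L/c$ is then $\ell$.

A *cell* is such a pump that is symmetric about the $x_1$-axis and has no trapping. Dilation by $1/q$ *normalizes* it to $q=1$. For any pump without trapping and with $q=1$, set

$$
G=T-\ell,\qquad S=T'(0),\qquad \boldsymbol v=(\ell,V,S,P).
$$

Then $G(0)=0$ and $V=\int_0^1T$. Reflux is absent exactly when $G\ge0$.

For $z>1/3$, let $Z_z$ be the straight normalized cell of width $1/z$ and period $1$. Its speed at relative height $y\in[0,1]$ is $1+6(z-1)y(1-y)>0$. Hence

$$
\boldsymbol v(Z_z)=(1,\ 1/z,\ -b_z,\ 2zb_z),\qquad b_z=6z(z-1). \tag{4.1}
$$

For $z>1$ the speed is at least $1$ and its transverse derivative is at most $b_z$. The speed on $\psi=t$ is therefore at most $1+b_zt$, which gives

$$
\frac{G_{Z_z}(t)}{b_z}\ge-\frac{t}{1+b_zt}. \tag{4.2}
$$

Call a normalized cell *forward* if $G>0$ on $(0,1)$, $S>0$ and $P<0$. The cell $Z_{1/2}$ is forward.

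Let $\Sigma=\mathbb R\times[0,1]$. A *path of cells* is a smooth family of embeddings $\Phi_\sigma:\Sigma\to\mathbb R^2$, for $\sigma$ in a compact interval, whose images are normalized cells. We require $\Phi_\sigma(x+1,y)=\Phi_\sigma(x,y)+L_\sigma\boldsymbol e_1$, with $y=0$ the lower wall and $y\mapsto1-y$ the mirror symmetry.

### 4.2. Corrugation of the walls

The model for a corrugated wall is Taylor's sheet.

**Lemma 5.** *There is $\alpha_0>0$ such that, for $0\le\alpha\le\alpha_0$, the region $Y>\alpha\cos X$ carries a biharmonic function $\Psi$, $2\pi$-periodic in $X$ and smooth in $\alpha$, with these properties.*

*(a) $\Psi=0$ and $|\nabla\Psi|=1$ on the boundary, and $\Psi_Y\ge1/2$ everywhere.*

*(b) For constants $\theta(\alpha)$ and $\theta_1(\alpha)$, the function $\Psi-\theta Y-\theta_1$ and its derivatives are $O(e^{-Y/2})$. Also $\theta(0)=1$.*

*(c) The transit time per unit length, $\mathcal T(t)=\frac1{2\pi}\int_{\Psi=t}ds/|\nabla\Psi|$, satisfies*

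$$
\mathcal T(t)\ge\lambda+\tfrac18\alpha^2\min(t,1),\qquad \lambda:=\mathcal T(0).
$$

*In particular, letting $t\to\infty$ gives $\lambda\theta<1$ for $\alpha>0$.*

The proof is in Section A.1.

Let $\Omega$ be a normalized cell with stream function $\psi$. Let $d$ be the distance to its walls, and $s$ the arclength along them. For $\varepsilon=\ell/(2\pi N)$, with $N$ a large integer, replace the lower wall by

$$
d=\varepsilon\alpha\big(1+\cos(s/\varepsilon)\big),
$$

and the upper wall by its mirror image. This gives a channel $\Omega_\varepsilon\subset\Omega$. Let $\psi_\varepsilon$ solve (2.3) there with unit wall speeds and flux $\theta(\alpha)$. Near the lower wall, put $X=s/\varepsilon$ and $Y=d/\varepsilon-\alpha$.

**Lemma 6.** *As $\varepsilon\to0$, uniformly for $0\le\alpha\le\alpha_0$:*

*(a) for each $R$, $\psi_\varepsilon/\varepsilon-\Psi\to0$ in $C^3$ as a function of $(X,Y)$ on $\{Y\le R\}$;*

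*(b) $|\nabla\psi_\varepsilon-\theta\nabla\psi|\le C(\sqrt\varepsilon+e^{-d/(2\varepsilon)})$ in $\Omega_\varepsilon$;*

*(c) $\psi_\varepsilon\to\theta\psi$ in $C^3$ on compact subsets of $\Omega$.*

The proof is in Section A.2.

**Proposition 7.** *For every $\phi\in(0,1)$ there is a path of cells from $Z_{1/2}$ to a forward cell $F$ with $\ell_F<(1-\phi)V_F$.*

*Proof.* Corrugate a forward cell $\Omega$ as above. For $R$ large and then $\varepsilon$ small, Lemma 6(b) excludes critical points of $\psi_\varepsilon$ where $d\ge R\varepsilon$. Lemmas 5(a) and 6(a) exclude them elsewhere. This holds for all $\alpha\in[0,\alpha_0]$. Raising $\alpha$ from $0$ to $\alpha_0$ and normalizing therefore gives a path of cells starting at $\Omega$. It is parametrized by displacing points along the wall normals.

Fix $\alpha=\alpha_0$. We claim that the new cell is forward once normalized. Its pressure rise tends to $\theta P<0$, by Lemma 6(c). By symmetry, it suffices to examine its transit time $T_\varepsilon(t)$ for $t\le\theta/2$.

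For each $R$, Lemma 6(a) gives $T_\varepsilon(\varepsilon t)\to\ell\mathcal T(t)$ in $C^1[0,R]$. The new wall length $\ell_\varepsilon=T_\varepsilon(0)$ thus tends to $\lambda\ell$. By Lemma 5(c), for small $\varepsilon$,

$$
T_\varepsilon'(0)>0,\qquad T_\varepsilon>\ell_\varepsilon\ \text{ on }(0,R\varepsilon].
$$

Now let $R\varepsilon\le t\le\theta/2$. Since $\nabla\psi_\varepsilon$ is bounded, this streamline stays in $d\ge R\varepsilon/C$. For the old flow, let $\varphi:\overline\Omega\to\mathbb R/\mathbb Z$ be the time elapsed since crossing a fixed transversal, divided by the transit time. Then $\boldsymbol u\cdot\nabla\varphi=1/T\le1/\ell$. One circuit of the new streamline increases $\varphi$ by one, so Lemma 6(b) yields

$$
\frac1{T_\varepsilon(t)}\le\frac\theta\ell+C\big(\sqrt\varepsilon+e^{-R/C}\big).
$$

Because $\lambda\theta<1$, the right side is less than $1/\ell_\varepsilon$ for $R$ large and $\varepsilon$ small. This proves the claim.

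The ratio $q\ell/V$ is invariant under dilation. One corrugation multiplies it by $\lambda\theta+o(1)$, and $\lambda\theta<1$ does not depend on the cell. Finitely many steps from $Z_{1/2}$ bring it below $1-\phi$. Concatenate the resulting paths, making them stationary near the junctions. ∎

### 4.3. Assembly of cells

Pulling a channel back to $\Sigma$ gives a flat metric $g$ and the problem

$$
\Delta_g^2\psi=0,\qquad (\psi,\partial_n\psi)=(0,-1)\ \text{at }y=0,\qquad (\psi,\partial_n\psi)=(1,1)\ \text{at }y=1. \tag{4.3}
$$

The next lemma, proved in Section A.3, says that distant parts of a channel have little influence.

**Lemma 8.** *Let $g_k$ be flat metrics on $\Sigma$, uniformly equivalent to the Euclidean metric and uniformly bounded in every $C^m$. Suppose $g_k\to g$ in $C^\infty_{\rm loc}$. If $\psi_k$ and $\psi$ solve (4.3) for $g_k$ and $g$, and each is bounded together with its derivatives, then $\psi_k\to\psi$ in $C^\infty_{\rm loc}$.*

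**Proposition 9.** *Let four cells, with linearly independent vectors $\boldsymbol v_i$ and functions $G_i$, lie on a path containing $Z_1$. Let $\varrho>0$ and $\bar a_i>0$. Suppose that $K_k\to\infty$ and that $\boldsymbol v^k\in\mathbb R^4$ satisfy $\boldsymbol v^k/K_k\to\sum_i\bar a_i\boldsymbol v_i$.*

*Then, for large $k$, there is a pump without trapping, with unit wall speeds and $q=1$, such that*

$$
\boldsymbol v=\boldsymbol v^k,\qquad V/L^2=\varrho,\qquad T(t)=T(1-t).
$$

*Its function $G^k$ satisfies $G^k/K_k\to\sum_i\bar a_iG_i$ in $C^2[0,1]$.*

*Proof.* Let $a$ range over a closed ball about $\bar a$ in $(0,\infty)^4$, and let $K$ be large. All estimates are uniform in $a$.

*Step 1: a straight module.* Choose a function $\sigma(x)$ that starts and ends at the parameter of $Z_1$, and equals the parameter of the $i$th cell on an interval of length $Ka_i/2$. Make the transitions on intervals of length $\sqrt K$, using fixed smooth profiles that are constant near their ends. Define

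$$
\Phi(x,y)=\Phi_{\sigma(x)}(x,y)+\Big(\int_0^xL_{\sigma(x')}\,dx'-xL_{\sigma(x)}\Big)\boldsymbol e_1 .
$$

On a bounded interval about any $x_0$, this map differs from a translate of $\Phi_{\sigma(x_0)}$ by $O(K^{-1/2})$ in every $C^m$. Points with distant values of $x$ have different first coordinates. Thus $\Phi$ embeds a module of bounded width, whose ends are straight and of width one.

*Step 2: folding.* Stand the module vertically, with its two ends equidistant from the $x_1$-axis. Attach to its top a U-turn of width one and span $L/2$. The centreline of the turn is a dilation of a fixed smooth convex arch that is straight near its ends. Extend the channel by the glide reflection $(x_1,x_2)\mapsto(x_1+L/2,-x_2)$.

The area per period is $V_{\rm mod}+C_0L$, where $V_{\rm mod}\asymp K$ is the area of two modules. Let $L\asymp\sqrt K$ be the positive root of $V_{\rm mod}+C_0L=\varrho L^2$. For large $K$ the channel is embedded, and the turns have curvature $O(K^{-1/2})$.

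The glide reflection exchanges the walls, so they have equal length. Solving (2.3) with unit speeds and $q=1$ therefore gives a pump, with $T(t)=T(1-t)$. It depends continuously on $a$.

*Step 3: the flow.* Along any sequence of points with $K\to\infty$, a subsequence of the recentred metrics converges to a translate of the metric of a cell on the path. In the turns, that cell is $Z_1$. By Lemma 8, the stream function is uniformly close, locally in $C^4$, to that of the local cell. These cells form a compact family without critical points, so the pump has no trapping.

Take a smooth partition of unity $\sum_j\chi(x-j)=1$ with $\chi$ compactly supported, and write

$$
T(t)=\sum_j\int_{\psi=t}\chi(x-j)\frac{ds}{|\nabla\psi|},
$$

summed over one period, with the obvious change at its ends. Each term depends continuously, in $C^2[0,1]$, on the local metric and stream function in $C^4$. For an exactly periodic cell it equals that cell's transit time. The pressure rise, integrated along $y=1/2$, splits in the same way. Transitions and turns contribute $O(\sqrt K)$ bounded terms. Since $\ell$, $V$ and $S$ are determined by $T$, we obtain

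$$
\boldsymbol v/K=\sum_ia_i\boldsymbol v_i+o(1),\qquad G/K=\sum_ia_iG_i+o(1)\ \text{ in }C^2. \tag{4.4}
$$

*Step 4: exact values.* Let $M$ be the matrix with columns $\boldsymbol v_i$, and let $\boldsymbol r_k(a)$ be the first error in (4.4) for $K=K_k$. The continuous map

$$
a\mapsto M^{-1}\big(\boldsymbol v^k/K_k-\boldsymbol r_k(a)\big)
$$

converges uniformly to the constant $\bar a$. For large $k$, Brouwer's theorem gives a fixed point, and these fixed points tend to $\bar a$. The corresponding pumps have the stated properties. ∎

### 4.4. Proof of Theorem 2

*Scaling.* Changes of the units of length, time and viscosity preserve $V/L^2$, $\phi$ and

$$
\widehat P=\frac{PL}{\mu c},\qquad \widehat W=\frac{WL^2}{\mu c^2V}.
$$

It suffices to match these four numbers. The inequality $W\ge chP$ becomes $\widehat W\ge\widehat P$. For the pumps of Proposition 9, $L/c=\ell$, and (2.5) gives

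$$
1-\phi=\ell/V,\qquad \widehat P=\ell P,\qquad \widehat W-\widehat P=2(1-\phi)\,\ell S. \tag{4.5}
$$

*Choice of cells.* Take $F$ from Proposition 7 for the prescribed $\phi$. The function $S_Ft/G_F(t)$ is smooth on $[0,1/2]$ and equals $1$ at $t=0$. So there is $b>0$ with

$$
G_F(t)\ge\frac{S_Ft}{1+bt}\qquad(0\le t\le1/2). \tag{4.6}
$$

Fix a large $z$, so that in particular $b_z>b$. Varying the width of the straight cells extends the path of Proposition 7 to contain $Z_1$, $Z_z$ and $Z_{2z}$.

These three cells and $F$ have linearly independent vectors. Indeed, $(V-\ell,S,P)$ vanishes on $\boldsymbol v(Z_1)\ne0$. On $\boldsymbol v(F)$, $\boldsymbol v(Z_z)/b_z$ and $\boldsymbol v(Z_{2z})/b_{2z}$ it takes the values

$$
(V_F-\ell_F,\ S_F,\ P_F),\qquad\Big(-\frac1{6z^2},\,-1,\,2z\Big),\qquad\Big(-\frac1{24z^2},\,-1,\,4z\Big).
$$

Their determinant is $-2z(V_F-\ell_F)+O(1/z)\ne0$.

*Choice of weights.* For $0<\beta\le1$ set

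$$
\boldsymbol v_\beta=\boldsymbol v(F)+\frac{\beta S_F}2\Big(\frac{\boldsymbol v(Z_z)}{b_z}+\frac{\boldsymbol v(Z_{2z})}{b_{2z}}\Big)+a_\beta\,\boldsymbol v(Z_1),
$$

where $a_\beta$ is determined by $\ell_\beta=(1-\phi)V_\beta$. All four weights are positive for large $z$, because

$$
\phi\,a_\beta=(1-\phi)V_F-\ell_F+O(z^{-2}).
$$

By (4.1),

$$
S_\beta=(1-\beta)S_F,\qquad P_\beta=P_F+3\beta zS_F .
$$

Since $P_F<0$, the number $\beta_0=-P_F/(3zS_F)$ lies in $(0,1)$ for large $z$. As $\beta$ runs through $[\beta_0,1]$, the nonzero vector $(S_\beta,P_\beta)$ takes every direction in the closed first quadrant.

Let $G_\beta$ be the same combination of the four functions $G$. By (4.2) and (4.6),

$$
G_\beta(t)\ge S_F\,t\Big(\frac1{1+bt}-\frac\beta{1+b_zt}\Big)>0\qquad(0<t\le1/2). \tag{4.7}
$$

If $\beta<1$, then $G_\beta'(0)>0$. If $\beta=1$, then $G_\beta'(0)=0$, and (4.7) gives $G_\beta''(0)\ge2S_F(b_z-b)>0$.

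*Conclusion.* Suppose that no $W_0$ works. Then there are unrealizable data with $0\le\widehat P_k\le\widehat W_k\to\infty$. Choose $\beta_k\in[\beta_0,1]$ and $K_k>0$ such that

$$
K_k^2\,\ell_{\beta_k}\big(2(1-\phi)S_{\beta_k},\ P_{\beta_k}\big)=(\widehat W_k-\widehat P_k,\ \widehat P_k).
$$

Then $K_k\to\infty$, and along a subsequence $\beta_k\to\beta$. Apply Proposition 9 with $\boldsymbol v^k=K_k\boldsymbol v_{\beta_k}$ and the prescribed $V/L^2$. The resulting pumps have no trapping, and by (4.5) they have exactly the required data.

They satisfy $G^k(0)=0$, $(G^k)'(0)=K_kS_{\beta_k}\ge0$, and $G^k/K_k\to G_\beta$ in $C^2$. Either $G_\beta'(0)>0$ or $G_\beta''(0)>0$. In both cases $G^k>0$ on a fixed interval $(0,t_0]$ for large $k$. By (4.7), $G^k>0$ also on $[t_0,1/2]$, and by symmetry on all of $(0,1)$.

Thus $L/c<T<\infty$ on every interior streamline, so the data are realizable. This contradiction proves the theorem. ∎

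*Remark 2.* Folding serves only to prescribe $V/L^2$. If that ratio is left free, the straight module can be repeated periodically instead. The pairs in Corollary 3(b) are therefore also realized by mirror-symmetric pumps with a straight axis.

## 5. The cost of avoiding trapping

*Proof of Theorem 4.* Take $\mu=c=L=1$, so that $q=(1-\phi)V$ and $U^\pm=\ell^\pm\ge1$. Constants may depend on $V$.

We have $J=\int_\Omega|D^2\psi|^2-2\int_\Omega\det D^2\psi$. The last integral is a sum of boundary terms, each proportional to the total turning of a wall. A simple periodic curve has total turning zero, so $J=\int_\Omega|D^2\psi|^2$.

(a) Without trapping, $0\le\psi\le q$. Set

$$
m=\min(|\nabla\psi|^2,1),\qquad \boldsymbol A=\min(|\nabla\psi|^2,|\nabla\psi|^{-2})\,\nabla\psi .
$$

Then $\boldsymbol A\cdot\nabla\psi=m^2$ and $|\operatorname{div}\boldsymbol A|\le Cm|D^2\psi|$ almost everywhere. The flux of $\boldsymbol A$ through $\Gamma^+$ is $\ell^+/U^+=1$. Integrating $\operatorname{div}(\psi\boldsymbol A)$ gives

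$$
\|m\|_2^2\le q+Cq\|m\|_2\sqrt J,\qquad\text{hence}\qquad\|m\|_2^2\le2q+Cq^2J .
$$

We may assume $qJ\le1$, so that $\|m\|_2^2\le Cq$. For small $q$, the set $\{m\le1/2\}$ then has area at least $V/2$.

The function $w=1-m^{3/2}$ vanishes on the walls. Extend it by zero to the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$. For $0<t<1/2$, the bounded set $\{w>t\}$ has area at least $V/2$. By the isoperimetric inequality on the cylinder, its perimeter is at least $\min(\sqrt{2\pi V},2)$. The coarea formula now gives

$$
C^{-1}\le\int|\nabla w|\le3\|m\|_2\sqrt J\le C\sqrt{qJ},
$$

which proves (a).

(b) For $0<\delta\le1$, take $P=0$ in the channel

$$
|x_2|<H(x_1)=\tfrac V2\big(1-(1-\delta)\cos2\pi x_1\big).
$$

Its wall speed $U$ is bounded independently of $\delta$. At $P=0$ the Stokes flow minimizes dissipation among periodic divergence-free fields satisfying (2.1). One such field has the stream function

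$$
\frac{U}{\sqrt{1+H'^2}}\ \frac{x_2^3-H^2x_2}{2H^2},
$$

whose second derivatives are $O(1/H)$. Hence $J\le C\int_0^1dx_1/H\le C\delta^{-1/2}$.

There is therefore a section with $|x_1|\le\sqrt\delta/2$ on which $\int(\partial_2^2\psi)^2dx_2\le C/\delta$. On it $H\le C\delta$, so $|\partial_2\psi|\le C$ by the Cauchy–Schwarz inequality. Thus $|q|\le C\delta$.

The flux depends continuously on $\delta$ and equals $V$ at $\delta=1$. Every $q\in(0,V)$ is consequently attained, with $\delta\ge q/C$ and $J\le Cq^{-1/2}$. ∎

*Remark 3.* Part (a) uses only $0\le\psi\le q$. In the efficient pumps of Theorem 4, the invariant set $\{\psi\notin[0,q]\}$ therefore has positive area. The integral of $\nabla\psi$ over it vanishes, so this body of fluid moves on average exactly with the wave.

## 6. Conclusions

For planar pumps with inextensible walls, avoiding reflux limits the efficiency to the ratio of mean fluid speed to wave speed. In Stokes flow this limit is attained at every volume and every flow rate $0<Q<ch$, for all sufficiently large loads, and without trapping. The trapping threshold of long-wave theory thus does not extend to general shapes. For unloaded pumps close to the wave speed, trapping is instead forced by the minimization of power.

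Several questions remain open. The constant $W_0$ is not explicit, and we do not determine the minimum in (2.4) for small $P$. We have no upper bound matching Theorem 4(a). We also do not know whether Theorem 2 holds with inertia, or for walls that are graphs.

## Appendix A. Proofs

### A.1. Proof of Lemma 5

Flatten the boundary by a change of variables that depends smoothly on $\alpha$ and is the identity for $Y\ge1$. Fix a large $m$. At $\alpha=0$, Fourier series in $X$ show that $\Psi\mapsto(\Delta^2\Psi,\Psi|_{Y=0},\Psi_Y|_{Y=0})$ is an isomorphism

$$
\operatorname{span}(1,Y)\oplus e^{-Y/2}H^m\ \longrightarrow\ e^{-Y/2}H^{m-4}\times H^{m-1/2}\times H^{m-3/2}.
$$

Indeed, the zero mode is integrated from infinity and its boundary values are matched by the affine part. For a mode $j\ne0$, the decaying homogeneous solutions are $e^{-|j|Y}$ and $Ye^{-|j|Y}$.

The operator remains invertible for small $\alpha$. The boundary conditions $\Psi=0$ and $\Psi_Y=(1+\alpha^2\sin^2X)^{-1/2}$ therefore determine a solution that is smooth in $\alpha$ and equals $Y$ at $\alpha=0$. With elliptic regularity, this gives (a) and (b).

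Following [15], expand

$$
\Psi=Y-\alpha f(Y)\cos X+\alpha^2\Psi_2+\cdots,\qquad f(Y)=(1+Y)e^{-Y}.
$$

The second boundary condition gives $\partial_Y\Psi_2(X,0)=-\cos^2X-\frac12\sin^2X$. The $X$-average of $\Psi_2$ is affine, so its slope is $-3/4$. The level curve $\Psi=t$ is

$$
Y(X,t)=t+\alpha f(t)\cos X+\alpha^2\big(f(t)f'(t)\cos^2X-\Psi_2(X,t)\big)+\cdots .
$$

Now $\mathcal T(t)$ is the $X$-average of $\partial_tY$, and $(ff')'=(2t^2-1)e^{-2t}$. Therefore

$$
\mathcal T(t)=1+\alpha^2\Big(\tfrac34+\tfrac12(2t^2-1)e^{-2t}\Big)+O(\alpha^3).
$$

The remainder and its $t$-derivative are uniform on $[0,\infty)$, because $\partial_tY=1/\Psi_Y$ and $\Psi_Y-\theta$ decays exponentially with its derivatives. Hence

$$
\mathcal T(t)-\mathcal T(0)=\tfrac12\alpha^2\big(1-(1-2t^2)e^{-2t}\big)+O\big(\alpha^3\min(t,1)\big).
$$

The bracket is at least $1-e^{-2t}\ge\frac12\min(t,1)$. Decreasing $\alpha_0$ proves (c). ∎

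### A.2. Proof of Lemma 6

Put $r=\varepsilon+d$ and $B=\Psi-\theta(Y+\alpha)$. The function $B$ is bounded and biharmonic, and its derivatives are $O(e^{-Y/2})$. Let $\chi(d)$ be a fixed cutoff in the tubular neighbourhood of the wall, equal to one near $d=0$. Near the lower wall set

$$
\psi^0=\theta\psi+\varepsilon\chi(d)B(X,Y).
$$

Near the upper wall subtract the mirror image of this corrector, and elsewhere set $\psi^0=\theta\psi$.

In the coordinates $(s,d)$, the operator $\Delta^2-(\partial_s^2+\partial_d^2)^2$ consists of fourth-order terms with coefficients $O(d)$, and terms of orders one to three with bounded coefficients. The cutoff contributes $O(\varepsilon)$. Consequently

$$
|D^j\Delta^2\psi^0|\le C\varepsilon r^{-3-j}\qquad(j=0,1). \tag{A.1}
$$

Where $d=O(\varepsilon)$ near the lower wall, $\psi^0=\varepsilon\Psi+\theta(\psi-d)$ with $\psi-d=O(d^2)$. The rescaled metric there is Euclidean up to $O(\varepsilon)$. So the boundary value of $\psi^0$ is in error by $O(\varepsilon^2)$ and its normal derivative by $O(\varepsilon)$, and the same bounds hold for their $X$-derivatives.

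Remove these errors by adding a function supported in $r\le C\varepsilon$ whose derivatives of order $j$ are $O(\varepsilon^{2-j})$. The resulting function $\psi^1$ satisfies the boundary conditions exactly and still obeys (A.1).

The error $e=\psi_\varepsilon-\psi^1$, extended by zero, belongs to $H^2_0(\Omega)$. Hardy's inequality in the fixed domain $\Omega$ [11] gives $\|e/r^2\|_2\le C\|\Delta e\|_2$. Therefore

$$
\|\Delta e\|_2^2=-\int_{\Omega_\varepsilon}e\,\Delta^2\psi^1\le C\varepsilon\,\|1/r\|_2\,\|e/r^2\|_2\le C\sqrt\varepsilon\,\|\Delta e\|_2,
$$

and $\|e/r^2\|_2\le C\sqrt\varepsilon$.

About any point of $\Omega_\varepsilon$, rescale a ball whose radius is a small fixed multiple of $r$. Either the ball misses the walls, or $r\asymp\varepsilon$ and the rescaled wall is uniformly smooth. The interior and boundary Schauder estimates [2], with (A.1), give

$$
|D^je|\le C\sqrt\varepsilon\,r^{1-j}\qquad(0\le j\le3).
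$$

Statements (a)–(c) follow from this bound and the formula for $\psi^0$. ∎

### A.3. Proof of Lemma 8

Consider any one of the metrics. Subtract from a solution a lifting of the boundary data that is uniformly bounded in every $C^m$. The difference $v$ has zero Cauchy data and satisfies $\Delta_g^2v=f$, with $f$ uniformly bounded in every $C^m$.

For $w\in H^2_0(\Sigma)$, flatness and Poincaré's inequality across the strip give

$$
\int(\Delta_gw)^2=\int|\nabla_g^2w|^2\ge C^{-1}\|w\|_{H^2}^2 .
$$

Let $\omega=\exp\big(-\kappa\sqrt{1+(x-x_0)^2}\big)$ with $0<\kappa<1$. Its first two derivatives are $O(\kappa\omega)$. Testing the equation with $\omega^2v$ yields

$$
\int f\omega^2v=\int\big(\Delta_g(\omega v)\big)^2+O(\kappa)\|\omega v\|_{H^2}^2 .
$$

For small fixed $\kappa$ we obtain $\|\omega v\|_{H^2}\le C\|\omega f\|_2\le C$, uniformly in $x_0$ and in the metric. Local elliptic estimates [2] then bound the $\psi_k$ uniformly in every $C^m$.

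The same inequality with $f=0$ shows that a solution with bounded derivatives is unique. Every subsequential limit of $\psi_k$ is such a solution for $g$, and so equals $\psi$. ∎
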